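\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\def\hat{\widehat}
\def\tilde{\widetilde}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bO}{\mathbf O}
\newcommand{\bX}{\mathbf X}
\newcommand{\bW}{\mathbf W}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bI}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V_\epsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\est}{\hat\theta_{\mathrm{WDR}}}
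\newcommand{\dr}{\hat\theta_{\mathrm{DR}}}
\newcommand{\neff}{n_{\mathrm{eff}}}

\begin{document}

\title{Minimax Optimal Doubly Robust Estimation with Missing Responses under Cluster Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Human ratings of language models are often incomplete, and ratings from one conversation are dependent. For $n$ identically distributed observations in independent clusters, Zeng et al.\ (2025) showed that the doubly robust estimator of the mean is asymptotically normal if all clusters have size $o(\sqrt n)$ and two conditions on nuisance estimation hold. We show that its rate can be improved. We construct a doubly robust estimator with learned weights and prove a finite-sample normal approximation and an oracle inequality for arbitrary cluster sizes and arbitrary within-cluster dependence. The estimator is asymptotically at least as accurate as the unweighted one, and it can converge at rate $n^{-1/2}$ when the unweighted one converges only at rate $G^{-1/2}$, where $G$ is the number of clusters. For every profile of cluster sizes we also determine the minimax rate, up to constants, and show that the estimator attains it. This rate contains an interaction between cluster size and nuisance error. The interaction involves the larger of the two nuisance errors in general, and the smaller one when responses are independent given the covariates.
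\end{abstract}

\section{Introduction}

When a response is recorded for only part of a sample, the average of the recorded values is usually biased. Doubly robust estimators correct this by combining a model for the response with a model for the probability of observing it \citep{robins1994}. Their bias is controlled by the product of the two estimation errors, so both models can be fitted by flexible methods.

Many samples with missing responses are also clustered, as when messages are grouped into conversations or students into schools. Dependence within clusters affects how standard errors must be computed \citep{hansen2019}. It also affects how observations should be weighted \citep{liang1986}: ten near copies of one question are less informative than ten unrelated questions. With bounded clusters, poor weights typically cost a constant factor. With growing clusters they can cost a power of the sample size, but good weights are also harder to learn.

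\citet{park2021} improved the variance of doubly robust estimators for clusters of bounded size. \citet{zeng2025} let the sizes diverge and proved that the unweighted doubly robust estimator is asymptotically normal with variance $\Omega_n/n$, where $\Omega_n$ reflects the within-cluster correlation of the influence functions. They require the largest cluster to have size $o(\sqrt n)$. Giving every cluster the same total weight removes this restriction \citep{chiang2025,yomakou2026}, and weights can also be fitted by minimizing an estimated variance \citep{young2024}. To our knowledge, these works leave open the best achievable rate when the dependence is unstructured, the clusters are large and the nuisance functions are estimated.

In this work we determine that rate in the setting of Theorem 1 of \citet{zeng2025}. We first propose a weighted estimator whose weights are learned in one pass through the clusters. Theorem \ref{thm:main} gives a normal approximation, a standard error and an oracle inequality, with no restriction on cluster sizes. Under the hypotheses of \citet{zeng2025} and an envelope condition on the fitted regression, its asymptotic variance is at most $\Omega_n/n$ (Corollary \ref{cor:dominate}). When clusters share a covariance structure, it attains the variance of generalized least squares with known covariance, which can be polynomially smaller (Corollary \ref{cor:gls}). Theorem \ref{thm:minimax} then shows that the estimator is minimax rate optimal. For $G$ clusters of size $m$, each as informative as $\ell$ independent observations, the minimax error is of order
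\[
\left[G\max\left\{1,\ \frac{\ell}{1+m/G+m\delta^2}\right\}\right]^{-1/2}+\delta_\mu\delta_\pi .
\]
Here $\delta_\mu,\delta_\pi$ are the $L_2$ errors of the nuisance estimators, and $\delta$ is their maximum or their minimum according to the type of dependence allowed.

Section \ref{sec:setup} fixes notation. Section \ref{sec:homogeneous} defines the estimator and states its guarantees, Section \ref{sec:minimax} gives the minimax rates, and Section \ref{sec:discussion} discusses limitations. The Appendix contains further related work, examples and the proofs.

\section{Setup and Notation}\label{sec:setup}

There are $G$ clusters with nonrandom sizes $n_1,\dots,n_G$. Put $n=\sum_gn_g$, $\bar m=\max_gn_g$ and $|\mathbf n|_r=(\sum_gn_g^r)^{1/r}$, with $|\mathbf n|_\infty=\bar m$. Individual $i$ of cluster $g$ has covariates $\bZ_{gi}=(\bX_g,\bW_{gi})$, consisting of a cluster-level and an individual-level part. The response $Y_{gi}$ is recorded when $R_{gi}=1$, so we observe $\bO_{gi}=(\bZ_{gi},R_{gi},R_{gi}Y_{gi})$. In language model evaluation a cluster may be a conversation, $\bW_{gi}$ a message and $Y_{gi}$ its rating.

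We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\op}$ for the operator norm and $\one$ for a vector of ones. For a function of one observation, $\|\cdot\|_r$ is the $L_r$ norm with any fitted quantities held fixed, and $\|\cdot\|=\|\cdot\|_2$. The constant $C$ may change from line to line.

\section{Clustered Missing Data under Homogeneous Sampling}\label{sec:homogeneous}

The following assumption is in force throughout. It leaves the dependence within each cluster arbitrary.

\begin{assumption}[Homogeneous sampling and missingness at random]\label{asm:mar}
Clusters are independent and all triples $(\bZ_{gi},R_{gi},Y_{gi})$ have the same law. Under this law $R$ and $Y$ are independent given $\bZ$, and $\pi(\bZ)=\PP(R=1\mid\bZ)>0$.
\end{assumption}

Some results sharpen under a second assumption, which holds for the likelihood displayed in Section 3 of \citet{zeng2025}. We impose it only where stated.

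\begin{assumption}[Conditional independence]\label{asm:ci}
Given all covariates of cluster $g$, the pairs $(R_{gi},R_{gi}Y_{gi})$ are independent, and the law of the $i$th pair depends only on $\bZ_{gi}$.
\end{assumption}

The target is $\theta=\E Y$. Let $\mu(\bZ)=\E(Y\mid\bZ,R=1)$ and
\[
\varphi(\bO)=\frac{R\{Y-\mu(\bZ)\}}{\pi(\bZ)}+\mu(\bZ).
\]
The estimators $\hat\mu,\hat\pi$ are fitted on an independent sample $D$, with $0<c\le\hat\pi\le1$, and substituting them in $\varphi$ gives $\hat\varphi$. Both $\varphi$ and $\hat\varphi$ are assumed square integrable. Let $\varphi_g,\hat\varphi_g\in\mathbb R^{n_g}$ collect their values in cluster $g$, and define
\[
\Sigma_g=\Cov(\varphi_g),\qquad \Gamma_g=\Cov(\hat\varphi_g\mid D),\qquad \Omega_n=\frac1n\sum_g\one^\top\Sigma_g\one .
\]
Theorem 1 of \citet{zeng2025} concerns $\dr=n^{-1}\sum_g\one^\top\hat\varphi_g$. It gives $\sqrt{n/\Omega_n}(\dr-\theta)\stackrel{d}{\to}N(0,1)$ when $\|\varphi\|_r<\infty$ and $|\mathbf n|_r^2=O(n)$ for some $r\ge2$, $\bar m^2=o(n)$, $\Omega_n$ is bounded away from zero, and its two remainder bounds are negligible:
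\begin{equation}\label{eq:old}
\|\hat\mu-\mu\|\|\hat\pi-\pi\|=o_\PP\big(\sqrt{\Omega_n/n}\big),\qquad
\sum_g\Var\{\one^\top(\hat\varphi_g-\varphi_g)\mid D\}=o_\PP(n\Omega_n).
\end{equation}

We record how nuisance errors affect the first two moments. The conditional mean of $\hat\varphi-\varphi$ given $(\bZ,D)$ is $\eta=(\hat\mu-\mu)(1-\pi/\hat\pi)$. By the Cauchy--Schwarz inequality, $\theta_D=\E(\hat\varphi\mid D)$ therefore satisfies
\begin{equation}\label{eq:bias}
|\theta_D-\theta|\le\|\eta\|_1\le\|\hat\mu-\mu\|\|\hat\pi-\pi\|/c .
\end{equation}
With $\omega_g=\|\Cov(\hat\varphi_g-\varphi_g\mid D)\|_{\op}$ we also have, for every $u\in\mathbb R^{n_g}$,
\begin{equation}\label{eq:omega}
\Big|\sqrt{u^\top\Gamma_gu}-\sqrt{u^\top\Sigma_gu}\Big|\le\sqrt{\omega_g}\,|u|,\qquad
\omega_g\le\begin{cases}n_g\|\hat\varphi-\varphi\|^2&\text{always},\\ \|\hat\varphi-\varphi\|^2+n_g\|\eta\|^2&\text{under Assumption \ref{asm:ci}}.\end{cases}
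\end{equation}
The inequality on the left is the triangle inequality, and the first bound on $\omega_g$ follows by taking the trace. For the second, condition on the covariates of the cluster. The conditional covariance is diagonal, with expected entries at most $\|\hat\varphi-\varphi\|^2$, and the covariance of the conditional mean has trace at most $n_g\|\eta\|^2$.

\subsection{Weighted Doubly Robust Estimation}

Every entry of every $\hat\varphi_g$ has conditional mean $\theta_D$. Any fixed weights that sum to one therefore preserve the bias bound \eqref{eq:bias}, even if some are negative. We compete with weights of the form $F_g\beta$, where the matrices $F_g\in\mathbb R^{n_g\times d}$ are chosen in advance and $\beta\in\mathbb R^d$. The dimension $d$ is unrestricted, and a default choice of $F_g$ is given in \eqref{eq:design}. Put $f_g=F_g^\top\one$ and $a_g=\sqrt{n_g}\|F_g\|_{\op}$, and fix $\epsilon$ with $1/G\le\epsilon\le1/4$.

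\begin{enumerate}
\item Draw a simple random sample $\cP$ of $\lceil\epsilon G\rceil$ pilot clusters. Let $\tilde\theta$ be the average of $\one^\top\hat\varphi_g/n_g$ over $g\in\cP$.
\item For $g\notin\cP$, draw independent $B_g\sim\text{Bernoulli}(\epsilon)$. Clusters with $B_g=1$ are used for training. Those with $B_g=0$ form the evaluation set $\cE$.
\item Start from $\beta=0$ and visit the clusters $g\notin\cP$ in order of their index. Let $x_g=F_g^\top(\hat\varphi_g-\tilde\theta\one)$, and let $\tilde x_g$ be its projection onto the centered ball of radius $\sqrt2$. Set
\[
b_g=\beta+\epsilon^2f_g,\qquad w_g=\operatorname{sign}(f_g^\top b_g)F_gb_g,\qquad
\beta\leftarrow b_g-\epsilon B_g\tilde x_g\tilde x_g^\top b_g,
\]
with $\operatorname{sign}(0)=1$.
\item With $A=\sum_{g\notin\cP}\one^\top w_g$ and $A_\cE=\sum_{g\in\cE}\one^\top w_g$, return
\[
\est=\frac1{A_\cE}\sum_{g\in\cE}w_g^\top\hat\varphi_g,\qquad
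\hat s^2=\frac1{A_\cE^2}\Big[\sum_{g\in\cE}\{w_g^\top(\hat\varphi_g-\tilde\theta\one)\}^2+\sqrt\epsilon A\Big].
\]
If $A_\cE=0$, return $\est=\tilde\theta$ and $\hat s=\infty$.
\end{enumerate}

Step 3 is online gradient ascent on twice the total weight minus the variance of the weighted sum. No covariance matrix is estimated or inverted. The term $\sqrt\epsilon A$ protects the standard error when a few clusters account for most of the variance.

Let $\cG$ be generated by $D$, the split, and the data of the pilot and training clusters. The weights are $\cG$-measurable. When $A_\cE>0$, the estimator thus has conditional mean $\theta_D$ and conditional variance
\[
v=A_\cE^{-2}\sum_{g\in\cE}w_g^\top\Gamma_gw_g .
\]
Put $s^2=v+\sqrt\epsilon A/A_\cE^2$. We compare $s^2$ with the best penalized variance available to an oracle who knows every $\Gamma_g$:
\begin{equation}\label{eq:oracle}
\cV=\min\Big\{\sum_g\beta^\top F_g^\top\Gamma_gF_g\beta+\frac{|\beta|^2}{\epsilon^2}\ :\ \sum_gf_g^\top\beta=1,\ \ f_g^\top\beta\ge0\text{ for all }g\Big\}.
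\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption \ref{asm:mar}, suppose that \eqref{eq:oracle} is feasible and that $\xi=\hat\varphi(\bO)-\theta_D$ satisfies
\begin{equation}\label{eq:tail}
\sum_g\E\{(a_g^2\xi^2-1)_+\mid D\}\le1 .
\end{equation}
Conditionally on $D$, the following hold with a universal constant $C$.
\begin{enumerate}
\item With probability at least $1-C\epsilon^{1/4}$, we have $A_\cE>0$ and
\[
v\le s^2\le(1+C\epsilon^{1/4})\,\cV .
\]
\item On $\{A_\cE>0\}$, the law of $(\est-\theta_D)/s$ given $\cG$ is within $6\epsilon^{3/4}$ of $N(0,v/s^2)$ in the Wasserstein distance $W_1$.
\item $\E\big[|\hat s/s-1|\,;\,A_\cE>0\big]\le C\epsilon^{1/4}$.
\end{enumerate}
Consequently, if $\epsilon\to0$ and $\|\hat\mu-\mu\|\|\hat\pi-\pi\|=o_\PP(\hat s)$, then $\est\pm z_{1-\alpha/2}\hat s$ covers $\theta$ with asymptotic probability at least $1-\alpha$.
\end{theorem}

Condition \eqref{eq:tail} only sets the scale of the matrices $F_g$, and it can be met for any cluster sizes. For the default choice, partition the clusters into strata, where stratum $k$ has $N_k$ clusters and largest size $m_k$. For $g$ in stratum $k$, let
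\begin{equation}\label{eq:design}
(F_g\beta)_i=\kappa_0\beta^{\rm ind}+\kappa_1\frac{\beta^{\rm cl}}{n_g}+\kappa_1\frac{\beta_{ki}}{\sqrt{m_k}},\qquad i\le n_g .
\end{equation}
The three terms represent equal weights for individuals, equal weights for clusters, and a free weight for each position in each stratum. If $\|\xi\|_r\le L$ for some $r\in[2,\infty]$, take
\begin{equation}\label{eq:kappa}
\kappa_0=(3L|\mathbf n|_r)^{-1},\qquad \kappa_1=(3LG^{1/r})^{-1}.
\end{equation}
Since $a_g\le\kappa_0n_g+2\kappa_1$, the vector $(a_g)$ has $\ell_r$ norm at most $1/L$. This gives \eqref{eq:tail}: for finite $r$ use $(y^2-1)_+\le|y|^r$, and for $r=\infty$ every term vanishes. For ratings on a bounded scale, a valid $L$ with $r=\infty$ is known from the ranges of $Y$, $\hat\mu$ and $\hat\pi$.

Using only $\beta^{\rm cl}$ in \eqref{eq:oracle} gives $\cV\le L^2/G+9L^2\epsilon^{-2}G^{2/r-2}$. For $r>2$ and slowly vanishing $\epsilon$, the interval therefore has length $O_\PP(G^{-1/2})$ even if one cluster contains almost the whole sample. Using only $\beta^{\rm ind}$ gives the comparison with $\dr$.

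\begin{corollary}\label{cor:dominate}
Let the law of one observation be fixed, and use \eqref{eq:design} with any strata. Assume \eqref{eq:old}, and suppose that for some $r\in[2,\infty]$
\begin{enumerate}
\item $\|\varphi\|_r<\infty$, and $|\hat\mu|\le\bar\mu$ for a fixed function with $\|\bar\mu\|_r<\infty$;
\item $|\mathbf n|_r^2=O(n\Omega_n)$ and $\bar m^2=o(n\Omega_n)$.
\end{enumerate}
Then there are nonrandom sequences $\kappa_0,\kappa_1,\epsilon$ for which $\hat s^2\le\{1+o_\PP(1)\}\Omega_n/n$ and
\[
\limsup_{n\to\infty}\PP\big(\sqrt{n/\Omega_n}\,|\est-\theta|>z\big)\le\PP(|N(0,1)|>z)\qquad\text{for all }z>0 .
\]
The explicit choice \eqref{eq:kappa} works whenever $\epsilon\to0$ and $|\mathbf n|_r^2=o(\epsilon^2n\Omega_n)$. If $r=\infty$ and Assumption \ref{asm:ci} holds, the second condition in \eqref{eq:old} can be replaced by $\|\hat\varphi-\varphi\|^2=o_\PP(\Omega_n)$.
\end{corollary}

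Apart from the envelope $\bar\mu$, these conditions follow from those of \citet{zeng2025}. Learning the weights thus costs nothing to first order. To describe the gain, let
\[
I_g=\one^\top\Sigma_g^{-1}\one,\qquad \mathcal I_n=\sum_gI_g .
\]
Then $1/\mathcal I_n$ is the variance of generalized least squares with known $\mu$, $\pi$ and $\Sigma_g$. It is the smallest variance of any weighted average of the influence functions, so $1/\mathcal I_n\le\Omega_n/n$.

\begin{corollary}\label{cor:gls}
Suppose that for constants $c_0,L>0$ and $r\in(2,\infty]$:
\begin{enumerate}
\item each $\Sigma_g$ is the leading $n_g\times n_g$ block of one unknown matrix $\Sigma\succeq c_0\bI$, which may change with $n$, and $\max_gI_g=O(\mathcal I_n/G)$;
\item $\|\xi\|_r\le L$ and $\bar m=o(G^{1-2/r})$;
\item $\max_g\omega_g=o_\PP(1)$ and $\|\hat\mu-\mu\|\|\hat\pi-\pi\|=o_\PP(\mathcal I_n^{-1/2})$.
\end{enumerate}
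Choose integers $N=o(G)$ and $\epsilon\to0$ with $\bar mG^{2/r}=o(\epsilon^2N)$. Sort the clusters by increasing size and form consecutive strata of $N$ clusters, adding any remainder to the last. With \eqref{eq:design} and \eqref{eq:kappa},
\[
\sqrt{\mathcal I_n}\,(\est-\theta)\stackrel{d}{\to}N(0,1),\qquad \mathcal I_n\hat s^2\stackrel{P}{\to}1 .
\]
\end{corollary}

Consider bounded $Y$ and $\hat\mu$ under Assumption \ref{asm:ci}, with $\E\Var(Y\mid\bZ)\ge c_0$. Conditioning on the covariates shows that $\Sigma_g\succeq c_0\bI$, so Condition 1 holds for any identically distributed clusters of equal size. Condition 2 holds with $r=\infty$ under the original requirement $\bar m^2=o(n)$, since $\bar m/G\le\bar m^2/n$. As $\eta$ is bounded and $\mathcal I_n\le n/c_0$, the bounds \eqref{eq:bias} and \eqref{eq:omega} then reduce Condition 3 to the conditions familiar from independent data:
\[
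\|\hat\varphi-\varphi\|=o_\PP(1),\qquad \|\hat\mu-\mu\|\|\hat\pi-\pi\|=o_\PP(n^{-1/2}).
\]
In Example \ref{ex:half} of Appendix \ref{app:examples}, this improves the rate from $G^{-1/2}$ to $n^{-1/2}$.

\section{Minimax Rates under Cluster Dependence}\label{sec:minimax}

We now ask how well any estimator can do, with no growth conditions on the clusters. Following \citet{balakrishnan2023}, we treat $\hat\mu$ and $\hat\pi$ as given functions whose accuracy is the only nuisance information available.

Let stratum $k$ consist of $N_k$ clusters of common size $m_k$. Any profile of sizes can be written this way. Fix $\ell_k\in[1,m_k]$, $\delta_\mu,\delta_\pi\in[0,1]$ and $c_0\in(0,1/100]$. Let $\cM_1$ be the set of triples $(\PP,\hat\mu,\hat\pi)$, with covariates in a Euclidean space, that satisfy Assumption \ref{asm:mar} and the following conditions:
\begin{enumerate}
\item $|Y|,|\hat\mu|\le1$ and $\pi,\hat\pi\in[1/4,1]$;
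\item $\|\hat\mu-\mu\|\le\delta_\mu$ and $\|\hat\pi-\pi\|\le\delta_\pi$;
\item the clusters of stratum $k$ share a covariance $\Sigma_g=\Sigma_{(k)}\succeq c_0\bI$, and $\one^\top\Sigma_{(k)}^{-1}\one\ge c_0\ell_k$.
\end{enumerate}
Up to a constant, a cluster of stratum $k$ is thus worth at least $\ell_k$ independent observations to an oracle. Let $\cM_2\subset\cM_1$ be the subclass where Assumption \ref{asm:ci} also holds.

\begin{theorem}\label{thm:minimax}
Let either $\cM=\cM_1$ and $\delta=\max(\delta_\mu,\delta_\pi)$, or $\cM=\cM_2$ and $\delta=\min(\delta_\mu,\delta_\pi)$. Define
\[
\iota_k=\max\Big\{1,\ \frac{\ell_k}{1+m_k/N_k+m_k\delta^2}\Big\},\qquad \neff=\sum_kN_k\iota_k,\qquad \varrho=\neff^{-1/2}+\delta_\mu\delta_\pi .
\]
\begin{enumerate}
\item For each $\alpha\in(0,1)$ there are $\epsilon$ and $C$, depending only on $\alpha$ and $c_0$, with the following property. If $G\ge1/\epsilon$, the estimator given by \eqref{eq:design} and \eqref{eq:kappa} with $r=\infty$ and $L=18$ satisfies
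\[
\sup_{\cM}\PP(|\est-\theta|>C\varrho)\le\alpha .
\]
\item There is a universal $c_1>0$ such that every estimator $\hat\theta$, possibly randomized, based on the data and $(\hat\mu,\hat\pi)$ satisfies
\[
\sup_{\cM}\PP(|\hat\theta-\theta|\ge c_1\varrho)\ge1/4 .
\]
\end{enumerate}
\end{theorem}

The estimator does not use $\ell_k$, $\delta_\mu$ or $\delta_\pi$, nor does it need to know whether Assumption \ref{asm:ci} holds. The term $m_k/N_k$ is the cost of not knowing the dependence. The term $m_k\delta^2$ arises because nuisance errors can be concentrated in a few clusters and aligned with the optimal weights. It can dominate both the oracle error and the product bias (Example \ref{ex:interaction}).

For one stratum with $\ell\to\infty$, the oracle rate $(G\ell)^{-1/2}$ is attainable over $\cM$ if and only if
\[
m^2=O(n),\qquad m\delta^2=O(1),\qquad \delta_\mu\delta_\pi=O\{(G\ell)^{-1/2}\}.
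\]
For bounded responses, the same three conditions with $o$ in place of $O$, together with consistency of both nuisance estimators, give the exact oracle variance by Corollary \ref{cor:gls} when $I_g\asymp\ell$. Those growth conditions are therefore sharp in order.

\section{Discussion}\label{sec:discussion}

Under homogeneous sampling, the rate $\sqrt{\Omega_n/n}$ results from weighting all individuals equally and can be far from optimal. Learned weights match it, improve on it when the dependence allows, and attain the minimax rate for every profile of cluster sizes.

The results have several limits. Reweighting preserves the target because all observations share one mean, so we do not treat informative cluster sizes or the sequential setting of \citet[Theorem 2]{zeng2025}. A shorter interval also requires a correspondingly smaller product bias for coverage. Our optimality statement is minimax over classes defined by covariances, and at a particular distribution other features of the dependence may allow further gains. Finally, the estimator is randomized, the error $\epsilon^{1/4}$ has not been optimized, and we report no numerical experiments. The practical choice of $\epsilon$ remains to be studied.

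\appendix

\section{Related Work}

Weighting by a working covariance goes back to \citet{liang1986}. \citet{xie2003} treat large clusters, and \citet{chung2006} give sufficient conditions under which the working model may grow in complexity. The closest methods to ours are those of \citet{park2021} and \citet{young2024}, which select an estimator by minimizing its estimated variance. The latter work studies partially linear models and allows growing groups, and \eqref{eq:oracle} is a penalized version of its population sandwich loss. Our contribution is a finite-sample guarantee for weight classes of any dimension and clusters with different laws, together with matching lower bounds.

Among recent results, \citet{yomakou2026} build on \citet{chiang2025} to obtain $\sqrt G$ asymptotic normality for arbitrary cluster sizes with equal cluster weights. These weights are among those in \eqref{eq:design}. \citet{broska2026} tune the weight given to predictions in prediction-powered inference with i.i.d.\ clusters. Sufficient conditions involving cluster size times squared nuisance error appear in \citet[Corollary 1]{zeng2025} and \citet{chiba2026}; Theorem \ref{thm:minimax} identifies which condition of this kind is necessary in our setting. Size conditions scaled by the variance, as in Corollary \ref{cor:dominate}, appear in \citet{hansen2019}.

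Several tools are borrowed. Gradient updates for minimum variance weights are classical in signal processing \citep{frost1972}. The potential argument in Appendix \ref{app:main} follows \citet{cesa1996}, and updating on a random subsample follows \citet{cesa2005}. \citet{lee2024} use online learning to fit the regression in a doubly robust estimator. The lower bound $\delta_\mu\delta_\pi$ is known for independent data \citep{balakrishnan2023,jin2024} and uses random sign perturbations as in \citet{robins2009}. The new part of our lower bound is $\neff^{-1/2}$.

\section{Illustrative Examples of Convergence Rates}\label{app:examples}

In the first two examples, responses are bounded, Assumption \ref{asm:ci} holds and there is no cluster-level covariate. We take $\Var\{\mu(\bZ)\}$ and $\E\Var(Y\mid\bZ)$ to be positive and the nuisance errors to be negligible.

\begin{example}[Equal sizes with repeated covariates]\label{ex:half}
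Let all clusters have size $m\asymp n^\alpha$, where $0<\alpha<1$. An unknown half of the positions, the same in each cluster, share one draw of the covariate. The other positions have independent covariates. Then $\Omega_n\asymp m$, so $\dr$ has error of order $G^{-1/2}$, and no fixed weighting of cluster means does better. On the other hand $\mathcal I_n\asymp n$. For $\alpha<1/2$, Corollary \ref{cor:gls} gives asymptotic normality at rate $n^{-1/2}$. For $\alpha\ge1/2$, Theorem \ref{thm:minimax} gives error $O_\PP(G^{-1})$, the square of the unweighted rate.
\end{example}

\begin{example}[Heterogeneous sizes]
Suppose there are about $n^{3/4}$ singletons and about $n^{3/4}/3$ clusters of size $n^{1/4}$ with independent covariates. The remaining individuals lie in clusters of size $n^{1/3}$ with identical covariates. Equal individual weights give error of order $n^{-1/3}$, and equal cluster weights give $n^{-3/8}$. With strata defined by size, $\neff\asymp n$ and $\est$ has error $O_\PP(n^{-1/2})$.
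\end{example}

\begin{example}[Cluster size interacts with nuisance error]\label{ex:interaction}
Take one stratum with $m=G=n^{1/2}$, $\ell=n^{1/4}$ and $\delta_\mu=\delta_\pi=n^{-3/16}$. The minimax error with known nuisance functions and the product $\delta_\mu\delta_\pi$ are both of order $n^{-3/8}$. However, $m\delta^2=n^{1/8}$, so the minimax error is of order $n^{-5/16}$. Unlike for independent data, it is not the sum of those two quantities.
\end{example}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We condition on $D$ throughout. Put
\[
y_g=F_g^\top(\hat\varphi_g-\theta_D\one),\quad K_g=\Cov(y_g)=F_g^\top\Gamma_gF_g,\quad \Delta=\tilde\theta-\theta_D,\quad T=\Delta^2\sum_{g=1}^Ga_g^2 .
\]
Then $x_g=y_g-\Delta f_g$ and $|f_g|\le a_g$. Also $|y_g|^2\le a_g^2n_g^{-1}\sum_i\{\hat\varphi(\bO_{gi})-\theta_D\}^2$, so Jensen's inequality and \eqref{eq:tail} give
\begin{equation}\label{eq:ytail}
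\sum_{g=1}^G\E(|y_g|^2-1)_+\le1 .
\end{equation}
Each cluster mean has variance at most $\E\xi^2$, whence $\E\Delta^2\le\E\xi^2/(\epsilon G)$. By \eqref{eq:tail}, $\sum_ga_g^2\E\xi^2\le G+1$. Therefore $\E T\le2/\epsilon$.

From now on, sums run over $g\notin\cP$ unless indicated otherwise. Let $\cF_0$ be generated by $\cP$ and the pilot data, and let $\cF_g$ add $(B_h,\hat\varphi_h)$ for $h\le g$, $h\notin\cP$. Define
\[
\alpha_g=|f_g^\top b_g|=\one^\top w_g,\quad A_g=\sum_{h\le g}\alpha_h,\quad \hat q_g=\frac{B_g}{\epsilon}(\tilde x_g^\top b_g)^2,\quad \hat Q=\sum_g\hat q_g,\quad Q=\sum_{g\in\cE}b_g^\top K_gb_g .
\]
Both $b_g$ and $A_g$ are $\cF_{g-1}$-measurable, and $v=Q/A_\cE^2$.

\paragraph{Step 1: pathwise inequalities.}
Let $\beta$ and $\beta^+$ be the iterates before and after cluster $g$. For any $u\in\mathbb R^d$, expanding squares and using $|\tilde x_g|^2\le2$ gives
\begin{align*}
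|b_g-u|^2&=|\beta-u|^2+2\epsilon^2f_g^\top(b_g-u)-\epsilon^4|f_g|^2,\\
|\beta^+-u|^2&\le|b_g-u|^2-2\epsilon^2(1-\epsilon)\hat q_g+2\epsilon B_g(\tilde x_g^\top b_g)(\tilde x_g^\top u).
\end{align*}
Summing these with $u=0$ shows that, for every $g$,
\begin{equation}\label{eq:self}
|b_g|^2\le2\epsilon^2A_g,\qquad \sum_{h\le g}\hat q_h\le2A_g,\qquad \epsilon^2\sum_{h\le g}|f_h|^2\le2A_g .
\end{equation}
In particular $\rho=\max_g|b_g|$ satisfies $\rho^2\le2\epsilon^2A$. For general $u$, the last term of the second inequality is at most $\epsilon^2\hat q_g+\epsilon B_g(\tilde x_g^\top u)^2$. With $\hat Q(u)=\sum_gB_g(\tilde x_g^\top u)^2/\epsilon$, summation gives
\begin{equation}\label{eq:regret}
(1-2\epsilon)\hat Q\le2A-2\sum_gf_g^\top u+\hat Q(u)+|u|^2/\epsilon^2 .
\end{equation}

\paragraph{Step 2: the oracle weights.}
The minimum in \eqref{eq:oracle} is attained and positive. Let $J=1/\cV$, and let $u$ be $J$ times a minimizer. Then
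\[
\sum_{g=1}^Gf_g^\top u=J,\qquad \sum_{g=1}^Gu^\top K_gu+|u|^2/\epsilon^2=J,\qquad f_g^\top u\ge0 .
\]
Each cluster is a pilot with probability at most $2\epsilon$, so $\E\sum_{g\in\cP}f_g^\top u\le2\epsilon J$. Next,
\[
\bar Q(u):=\E\{\hat Q(u)\mid\cF_0\}\le\sum_{g=1}^Gu^\top K_gu+T|u|^2,\qquad \E T|u|^2\le2\epsilon J .
\]
Given $\cF_0$, the terms of $\hat Q(u)$ are independent and lie in $[0,2\epsilon J]$. Hence
$\E\{\hat Q(u)-\bar Q(u)\}^2\le2\epsilon J\,\E\bar Q(u)\le4\epsilon J^2$.
Define $Z_1\ge0$ by $JZ_1=2\sum_{g\in\cP}f_g^\top u+T|u|^2+|\hat Q(u)-\bar Q(u)|$. Then \eqref{eq:regret} yields
\begin{equation}\label{eq:z1}
(1-2\epsilon)\hat Q\le2A-J(1-Z_1),\qquad \E Z_1\le8\sqrt\epsilon .
\end{equation}

\paragraph{Step 3: from training variance to evaluation variance.}
Let $M_1=\sum_g\{\hat q_g-\E(\hat q_g\mid\cF_{g-1})\}$. The effect of the projection is bounded by
\[
(x_g^\top b_g)^2-(\tilde x_g^\top b_g)^2\le|b_g|^2(|x_g|^2-2)_+\le2|b_g|^2\{(|y_g|^2-1)_++\Delta^2a_g^2\}.
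\]
Since $b_g^\top K_gb_g\le\E\{(x_g^\top b_g)^2\mid\cF_{g-1}\}$, it follows from \eqref{eq:ytail} and \eqref{eq:self} that
\begin{equation}\label{eq:Q}
Q\le\hat Q+|M_1|+4\epsilon^2(1+T)A .
\end{equation}
Fix $t>0$. On $\{A\le t\}$, the sum $M_1$ is unchanged if its $g$th term is multiplied by the predictable indicator $1\{A_g\le t\}$. By \eqref{eq:self}, $\hat q_g\le4\epsilon A_g$ and $\sum_g1\{A_g\le t\}\hat q_g\le2t$. Orthogonality of martingale increments gives
\[
\E[M_1^2;A\le t]\le\E\sum_g1\{A_g\le t\}\hat q_g^2\le8\epsilon t^2 .
\]
Let $Z_2=J|M_1|/\max(J,A)^2$. Splitting into the events $\{A\le J\}$ and $\{2^{j-1}J<A\le2^jJ\}$, $j\ge1$, we obtain
\[
\E Z_2\le\sqrt{8\epsilon}\Big(1+\sum_{j\ge1}\frac{2^j}{4^{j-1}}\Big)=5\sqrt{8\epsilon}.
\]

\paragraph{Step 4: the weight of the evaluation set.}
Write $A_\cE=(1-\epsilon)A-M_2$, where $M_2=\sum_g(B_g-\epsilon)\alpha_g$. The quantity $A_*=\epsilon^2\max_{g\notin\cP}|f_g|^2/2$ is $\cF_0$-measurable. By \eqref{eq:self}, $A_*\le A$ and $\alpha_g\le|f_g||b_g|\le2\sqrt{A_*A_g}$. As in Step 3,
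\[
\E[M_2^2;A\le t\mid\cF_0]\le\epsilon\,\E\Big[\sum_g1\{A_g\le t\}\alpha_g^2\,\Big|\,\cF_0\Big]\le2\epsilon A_*^{1/2}t^{3/2}.
\]
If $A_*=0$, then $A=M_2=0$ and we set $Z_3=0$. Otherwise set $Z_3=|M_2|/A$. Splitting into the events $\{2^{j-1}A_*\le A<2^jA_*\}$ gives
\[
\E Z_3\le\sqrt{2\epsilon}\sum_{j\ge1}2^{3j/4}\,2^{1-j}\le C\sqrt\epsilon .
\]

\paragraph{Step 5: proof of part 1.}
Put $\gamma=\epsilon^{1/4}$. We may assume $\gamma\le1/4$, since otherwise the claim is vacuous for $C\ge4$. By Markov's inequality, with probability at least $1-C\gamma$ each of $Z_1,Z_2,Z_3$ and $\epsilon^2T$ is at most $\gamma$. Work on this event.

By \eqref{eq:z1}, $A\ge J/4$. Thus $A\le4A^2/J$ and $|M_1|\le16\gamma A^2/J$. Since $2A-t\le A^2/t$ for $t>0$, \eqref{eq:z1} also gives
\[
\hat Q\le\frac{A^2}{(1-2\epsilon)(1-\gamma)J}.
\]
Substituting in \eqref{eq:Q}, we get $Q+\sqrt\epsilon A\le(1+C\gamma)A^2/J$. Finally $A_\cE\ge(1-2\gamma)A>0$. Dividing by $A_\cE^2$ proves part 1.

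\paragraph{Step 6: proof of parts 2 and 3.}
Condition on $\cG$ and suppose $A_\cE>0$. The evaluation clusters remain independent with their original laws, and sums now run over $\cE$. Let
\[
\zeta_g=w_g^\top(\hat\varphi_g-\theta_D\one)=\pm b_g^\top y_g,
\]
so that $A_\cE(\est-\theta_D)=\sum_g\zeta_g$. Let $y_g'$ be the projection of $y_g$ onto the unit ball. With the same sign, put $\zeta_g'=\pm b_g^\top(y_g'-\E y_g')$ and $Q'=\sum_g\E\zeta_g'^2$. Since $|y_g-y_g'|^2\le(|y_g|^2-1)_+$, \eqref{eq:ytail} gives
\begin{equation}\label{eq:trunc}
|\zeta_g'|\le2\rho,\qquad \sum_g\E(\zeta_g-\zeta_g')^2\le\rho^2,\qquad |\sqrt Q-\sqrt{Q'}|\le\rho .
\end{equation}
We use the mean central limit theorem \citep{goldstein2010}: if $X_g$ are independent and centered with total variance $\sigma^2>0$, then $W_1\{\sum_gX_g,N(0,\sigma^2)\}\le\sigma^{-2}\sum_g\E|X_g|^3$. It gives $W_1\{\sum_g\zeta_g',N(0,Q')\}\le2\rho$, which is also true if $Q'=0$. By \eqref{eq:trunc},
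\[
W_1\Big\{\sum_g\zeta_g,\ N(0,Q)\Big\}\le4\rho .
\]
As $A_\cE s\ge\epsilon^{1/4}\sqrt A$, we have $\rho/(A_\cE s)\le\sqrt2\,\epsilon^{3/4}$. This proves part 2.

Next, $\Var(\sum_g\zeta_g'^2)\le4\rho^2Q'$, so $\E|(\sum_g\zeta_g'^2)^{1/2}-\sqrt{Q'}|\le2\rho$. By \eqref{eq:trunc}, $\E|(\sum_g\zeta_g^2)^{1/2}-\sqrt Q|\le4\rho$. The residuals in $\hat s$ are $\zeta_g-\Delta\alpha_g$, and $\Delta^2\sum_g\alpha_g^2\le\rho^2T$. The map $x\mapsto(x^2+\sqrt\epsilon A)^{1/2}$ is $1$-Lipschitz, so
\[
\E\big(|\hat s/s-1|\ \big|\ \cG\big)\le\frac{\rho(4+\sqrt T)}{A_\cE s}\le\sqrt2\,\epsilon^{3/4}(4+\sqrt T).
\]
Part 3 follows from $\E\sqrt T\le\sqrt{2/\epsilon}$.

Finally, parts 1 and 2 and the inequality $v\le s^2$ imply, for $0<t<z$,
\begin{equation}\label{eq:coverage}
\PP(A_\cE=0\text{ or }|\est-\theta_D|>zs)\le\PP(|N(0,1)|>z-t)+6\epsilon^{3/4}/t+C\epsilon^{1/4}.
\end{equation}
Let $\epsilon\to0$ and then $t\to0$. Together with part 3 and \eqref{eq:bias}, this proves the coverage statement. \qed

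\section{Proof of Corollary \ref{cor:dominate}}

Since $\mu=\E(\varphi\mid\bZ)$ and $RY=\pi(\varphi-\mu)+R\mu$, both $\mu$ and $RY$ belong to $L_r$. Also $|\hat\varphi|\le|RY|/c+(1+1/c)\bar\mu$. Hence $|\xi|\le\bar\xi$ for a fixed $\bar\xi\in L_r$. The inequality $n\Omega_n\le G\bar m^2\Var(\varphi)$ shows that $G\to\infty$.

In \eqref{eq:oracle}, take $\beta^{\rm ind}=1/(n\kappa_0)$ and all other coordinates zero. By the second condition in \eqref{eq:old} and the triangle inequality,
\[
\cV\le\{1+o_\PP(1)\}\frac{\Omega_n}{n}+\frac1{(\epsilon n\kappa_0)^2}.
\]
If $|\mathbf n|_r^2=o(\epsilon^2n\Omega_n)$, the choice \eqref{eq:kappa} makes the last term $o(\Omega_n/n)$. For $r=\infty$, such a sequence $\epsilon\to0$ exists by Condition 2.

For finite $r$ in general, take $\kappa_0=t/\sqrt{n\Omega_n}$ and $\kappa_1=G^{-1/r}$. For each fixed $t$, we have $\sum_ga_g^r=O(1)$ and $\max_ga_g\to0$. The left side of \eqref{eq:tail} is then at most
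\[
\Big(\sum_ga_g^r\Big)\,\E\big[\bar\xi^r;\ \bar\xi>1/\max_ga_g\big]\to0 .
\]
So \eqref{eq:tail} holds eventually along some nonrandom sequence $t\to\infty$. Taking $\epsilon=\max(t^{-1/2},1/G)$ again makes the last term $o(\Omega_n/n)$. In both cases the conclusions follow from Theorem \ref{thm:main}, \eqref{eq:coverage} and \eqref{eq:bias}.

If $r=\infty$, then $\eta$ is bounded, so $\|\eta\|^2\le C\|\eta\|_1=o_\PP(\sqrt{\Omega_n/n})$. Under Assumption \ref{asm:ci}, \eqref{eq:omega} bounds the sum in \eqref{eq:old} by
\[
\sum_gn_g\omega_g\le n\|\hat\varphi-\varphi\|^2+n\bar m\|\eta\|^2=n\|\hat\varphi-\varphi\|^2+o_\PP\big(\bar m\sqrt{n\Omega_n}\big).
\]
This is $o_\PP(n\Omega_n)$ when $\|\hat\varphi-\varphi\|^2=o_\PP(\Omega_n)$. \qed

\section{Proof of Corollary \ref{cor:gls}}

By \eqref{eq:omega} and $\Sigma_g\succeq c_0\bI$, uniformly in $g$,
\[
\{1-o_\PP(1)\}\Sigma_g\preceq\Gamma_g\preceq\{1+o_\PP(1)\}\Sigma_g .
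\]
Let $h$ be a smallest cluster of stratum $k$. Put $I^{(k)}=I_h$, and let $u_k$ be $\Sigma_h^{-1}\one$ padded with zeros. For every $g$ in that stratum,
\[
\one^\top u_k=u_k^\top\Sigma_gu_k=I^{(k)},\qquad |u_k|^2\le I^{(k)}/c_0 .
\]
Let $\mathcal I'=\sum_kN_kI^{(k)}$. Since $1/I_g=\min\{u^\top\Sigma_gu:\one^\top u=1\}$ and the matrices are nested, $I_g$ is nondecreasing in $n_g$. Therefore $N_{k+1}I^{(k+1)}$ is at least the sum of $I_g$ over stratum $k$, and
\[
\mathcal I'\ge\mathcal I_n-2N\max_gI_g=\{1-o(1)\}\mathcal I_n .
\]
In \eqref{eq:oracle}, take $(\beta_{ki})_i=\sqrt{m_k}\,u_k/(\kappa_1\mathcal I')$ and $\beta^{\rm ind}=\beta^{\rm cl}=0$. This gives
\[
\cV\le\frac1{\mathcal I'}\Big\{1+o_\PP(1)+\frac{\bar m}{c_0\epsilon^2\kappa_1^2N}\Big\}\le\frac{1+o_\PP(1)}{\mathcal I_n}.
\]
Conversely, $A_\cE^2\le\mathcal I_n\sum_{g\in\cE}w_g^\top\Sigma_gw_g$ by the Cauchy--Schwarz inequality, so $v\ge\{1-o_\PP(1)\}/\mathcal I_n$. By parts 1 and 3 of Theorem \ref{thm:main}, each of $\mathcal I_nv$, $\mathcal I_ns^2$ and $\mathcal I_n\hat s^2$ tends to one in probability. Part 2 and \eqref{eq:bias} give the normal limit. \qed

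\section{Proof of Theorem \ref{thm:minimax}}

\subsection{Upper bound}

On $\cM_1$ we have $|\hat\varphi|\le9$, so $|\xi|\le18$. The identity
\[
\hat\varphi-\varphi=(1-R/\hat\pi)(\hat\mu-\mu)+R(Y-\mu)(1/\hat\pi-1/\pi)
\]
gives $\|\hat\varphi-\varphi\|\le3\delta_\mu+32\delta_\pi$. Both factors of $\eta$ are bounded, so $\|\eta\|\le8\min(\delta_\mu,\delta_\pi)$. For either class, \eqref{eq:omega} therefore yields, for $g$ in stratum $k$,
\[
u^\top\Gamma_gu\le2u^\top\Sigma_{(k)}u+C(1+m_k\delta^2)|u|^2 .
\]
Fix $\epsilon$ so that the failure probability in part 1 of Theorem \ref{thm:main} is at most $\alpha/2$. Constants may now depend on $\alpha$ and $c_0$.

If $\iota_k=1$, let $u_k=\one/m_k$, so that $u_k^\top\Gamma_gu_k\le L^2$ and $m_k|u_k|^2=1$. Otherwise let $u_k=\Sigma_{(k)}^{-1}\one/(\one^\top\Sigma_{(k)}^{-1}\one)$, so that $c_0|u_k|^2\le u_k^\top\Sigma_{(k)}u_k\le1/(c_0\ell_k)$. In both cases
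\[
\sum_{g\text{ in stratum }k}u_k^\top\Gamma_gu_k+\frac{m_k|u_k|^2}{\epsilon^2\kappa_1^2}\le\frac{CN_k}{\iota_k}.
\]
Give each cluster of stratum $k$ the weights $\iota_ku_k/\neff$, using the coordinates $\beta_{ki}$. These are feasible in \eqref{eq:oracle}, so $\cV\le C\sum_kN_k\iota_k/\neff^2=C/\neff$. The claim follows from part 1 of Theorem \ref{thm:main}, Chebyshev's inequality given $\cG$, and \eqref{eq:bias}.

\subsection{Lower bound}

Symbols introduced in this subsection are local to it. We use Le Cam's method in the following form. Suppose two priors on $\cM$ share $(\hat\mu,\hat\pi)$, each fixes the value of $\theta$, and their mixture laws for the data are within $1/2$ in total variation. Then, at some point of $\cM$, any estimator errs by at least half the gap between the two values with probability at least $1/4$. It suffices to treat the two terms of $\varrho$ separately.

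\paragraph{Step 1: individual observations.}
Take $\bX_g$ constant and $Y\in\{-1,1\}$. Each individual has one of four states: \emph{visible} or \emph{hidden}, with a sign $\tau=\pm1$. Given all states, observations are generated independently. An unobserved $Y$ is always drawn with mean $\mu$.

A visible individual has covariate $\tau$, with $\mu=\hat\mu=\tau/2$ and $\pi=\hat\pi=1/2$, and its $R$ and $Y$ are independent. Given this state, $\varphi$ has mean $\tau/2$ and variance $3/2$.

A hidden individual has $\hat\mu=0$ and $\hat\pi=1/2$. Its true nuisance values are functions of a pair $\chi\in\{-1,1\}^2$, which is generated along with $(R,RY)$ by one of three mechanisms. In each, $\sigma$ is a random sign.
\begin{itemize}
\item[(a)] For fixed $a\in[0,1/2]$ and $b\in[0,1/4]$, let $\sigma$ be fair, $\chi=(\tau,\sigma)$, $\pi=(1+a\sigma)/2$ and $\mu=-b\tau\sigma/(1+a\sigma)$. Draw $R$ and $Y$ independently with means $\pi$ and $\mu$.
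\item[(b)] Let $\chi=(1,\sigma)$, $\pi=1/2$ and $\mu=\sigma/2$. Draw $R$ with mean $1/2$. If $R=1$, let $\sigma$ be fair and let $Y$ have mean $\sigma/2$. If $R=0$, let $\sigma$ have mean $2\tau/3$.
\item[(c)] Let $\chi=(1,\sigma)$, $\pi=(2+\sigma)/4$ and $\mu=0$. Draw $R$ with mean $1/2$. If $R=1$, let $Y$ be fair and set $\sigma=-1$ with probability $1/4+\tau Y/8$. If $R=0$, set $\sigma=-1$ with probability $3/4$.
\end{itemize}
Direct calculation gives three facts.
\begin{itemize}
\item In (b) and (c), the stated $\pi$ and $\mu$ are the propensity score and regression given $\chi$, provided $\tau$ is marginally fair among hidden individuals. In (a) this is always so.
\item In every mechanism, $\E(R\mid\tau)=1/2$ and $\E(RY\mid\tau)=0$. Thus the law of $(R,RY)$ does not depend on $\tau$.
\item We have $\E(\varphi\mid\tau)=\tau ab/(1-a^2)$ in (a), and $\E(\varphi\mid\tau)=\tau/6$ in (b) and (c). In all cases $\E(\varphi^2\mid\tau)\le5$.
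\end{itemize}

The covariate of a hidden individual is $(j,\chi\odot\kappa_j)$, where $j$ is drawn independently and uniformly from $\{1,\dots,8n^2\}$ and $\odot$ is the coordinatewise product. The finite covariate space can be embedded in $\mathbb R$. The keys $\kappa_j\in\{-1,1\}^2$ are parameters of the distribution, and under our priors they are independent and uniform. For fixed keys, $\mu$ and $\pi$ are functions of the covariate. Under (a) the state is also a function of the covariate, so Assumption \ref{asm:ci} holds.

With probability at least $15/16$, no index $j$ occurs twice. Given distinct indices, the pairs $\chi\odot\kappa_j$ are uniform and independent of each other and of all states and responses. Each mixture law is therefore within $1/16$ in total variation of a fixed randomization of the \emph{labels}, where a label is one of ``visible $+$'', ``visible $-$'' and ``hidden''. It thus suffices to make the two laws of the labels differ by at most $3/8$.

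\paragraph{Step 2: the product term.}
Make every individual hidden, and use (a) with $a=\delta_\pi/2$ and $b=\delta_\mu/4$. Let all signs be $+1$ under one prior and $-1$ under the other. For fixed keys the data are i.i.d.\ with $1\le\Var(\varphi)\le5$. Moreover $|\mu-\hat\mu|\le2b$ and $|\pi-\hat\pi|\le a/2$, so both priors are supported on $\cM_2$. The labels coincide and $\theta=\pm ab/(1-a^2)$. This gives the lower bound $\delta_\mu\delta_\pi/8$.

\paragraph{Step 3: reduction to one stratum.}
Let $p=\delta^2/4$. For $\cM_2$, use (a) with $a=1/2$ and $b=1/4$. For $\cM_1$, use (b) if $\delta_\mu\ge\delta_\pi$, and (c) otherwise. In all three cases $\E(\varphi\mid\tau)=\tau/6$ for a hidden individual.

Each cluster independently draws latent variables that determine numbers $(q,e_i,d_i)$ with
\[
0\le q\le1/2,\qquad |e_i|\le1/4,\qquad |d_i|\le q/2 .
\]
Given these, the states are independent. Individual $i$ is visible with sign $\tau$ with probability $(1-q)/2+\tau e_i$, and hidden with sign $\tau$ with probability $q/2+\tau d_i$. We will ensure that
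\begin{equation}\label{eq:margins}
\E q=p,\qquad \E e_i=\theta,\qquad \E d_i=0
\end{equation}
for every value of the parameters in the prior. Then all observations, in all strata, have the same law. Hidden signs are marginally fair, Assumption \ref{asm:mar} holds, and $\E Y=\E\varphi=\theta$.

Nuisance errors occur only for hidden individuals and are at most $1/2$ in size, so their $L_2$ norms are at most $\delta/4$. Since $\pi=\hat\pi$ in (b) and $\mu=\hat\mu$ in (c), the nuisance constraints hold. Conditioning on the states gives $\Sigma_g\succeq\frac32(1-p)\bI\succeq\bI$. Conditioning on the latent variables gives
\begin{equation}\label{eq:latent}
u^\top\Sigma_gu\le\Var\Big\{\sum_iu_i(e_i+d_i/3)\Big\}+5|u|^2 .
\end{equation}

We compare $\theta=0$ with $\theta=\theta_1=c_2\neff^{-1/2}$, where $c_2\le1/48$ is a small universal constant. Fix a stratum and drop its index $k$, noting that $\theta_1\le c_2(N\iota)^{-1/2}$. We construct identically distributed clusters satisfying \eqref{eq:margins} and the following two properties.
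\begin{itemize}
\item[(P1)] Some $u$ with $\one^\top u=1$ has $u^\top\Sigma_gu\le100/\ell$. This implies $\one^\top\Sigma_g^{-1}\one\ge c_0\ell$.
\item[(P2)] The two mixture laws of all the $(q,e_i)$ in the stratum have squared Hellinger distance $H^2\le CN\iota\theta_1^2$.
\end{itemize}
Here $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over products, does not increase under randomization, and bounds the squared total variation distance. Between a fair sign and a sign with mean $x$, it is at most $x^2$.

The law of the labels is determined by the $(q,e_i)$, and we make the constructions independent across strata. By (P2), the two laws of the labels then satisfy $H^2\le Cc_2^2$. For small $c_2$, Step 1 gives the lower bound $\theta_1/2$. It remains to verify (P1) and (P2) in three exhaustive cases.

\paragraph{Case 1: $\max(m/N,m\delta^2)\le12$.}
Here $\iota\ge\ell/25$. Take $q=p$ and $d_i=0$. Split the positions into $\lceil\ell\rceil$ nonempty blocks. Each block independently draws a variable in $\{-1/4,1/4\}$ with mean $\theta$, which is the value of $e_i$ throughout the block. Averaging one individual from each block gives variance at most $5/\ell$, which proves (P1). Also $H^2\le16N\lceil\ell\rceil\theta_1^2$, which proves (P2).

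\paragraph{Case 2: $m/N>12$ and $m/N\ge m\delta^2$.}
Here $\iota\ge\ell N/(3m)$. We make the optimal weights depend on more parameters than $N$ clusters can reveal. Take $q=p$ and $d_i=0$. Let $\nu$ be a power of two in $[2N,4N)$. Let $(\mathsf H_{jl})$ be a $\nu\times\nu$ Hadamard matrix, with entries $\pm1$, orthogonal columns and first column $\one$.

The prior draws parameters $\zeta_1,\dots,\zeta_\nu$ independently from the density $\frac32(1-|z|)_+^2$. With $\bar\zeta$ their average, put
\[
h_j=\theta+\frac{\zeta_j-\bar\zeta}{16\sqrt\iota}.
\]
Then $|h_j|\le1/4$ and the $h_j$ average to $\theta$. By orthogonality,
\[
h_j-\theta=\sum_{l\ge2}\lambda_l\mathsf H_{jl},\qquad \sum_{l\ge2}\lambda_l^2=\frac1\nu\sum_j(h_j-\theta)^2\le\frac1{256\iota}.
\]
Each cluster draws a uniform type $V\in\{1,\dots,\nu\}$ and an independent $U\in\{-1/8,1/8\}$ with mean $\theta$. Let $t=\lfloor m/(3\nu)\rfloor$, so that $t\ge1$ and $t\ge m/(24N)$. For each $l\ge2$ and each $\varsigma=\pm1$, give $t$ positions the value $e_i=U+\varsigma\mathsf H_{Vl}/8$. Give the remaining $m_0\ge m/3$ positions the value $e_i=h_V$. This satisfies \eqref{eq:margins}.

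Let $u_i=-4\varsigma\lambda_l/t$ on block $(l,\varsigma)$, and $u_i=1/m_0$ on the remaining positions. Then $\one^\top u=1$ and $\sum_iu_ie_i=\theta$ identically. Moreover
\[
|u|^2\le\frac3m+\frac1{8\iota t}\le\frac3m+\frac{3N}{m\iota}\le\frac{12}{\ell},
\]
so \eqref{eq:latent} gives (P1).

For (P2), condition on the types, whose law does not depend on $\theta$. Let $S$ be the set of types that occur, so that $|S|\le N\le\nu/2$. Changing $\theta$ from $0$ to $\theta_1$ has the same effect on $(h_j)_{j\in S}$ as shifting each $\zeta_j$, $j\in S$, by
\[
x=\frac{16\sqrt\iota\,\theta_1}{1-|S|/\nu}\le32\sqrt\iota\,\theta_1 .
\]
The square root of the prior density is absolutely continuous, and its derivative has squared $L_2$ norm $3$. Each shift therefore contributes at most $3x^2$ to $H^2$. Including the variables $U$, we obtain $H^2\le3Nx^2+64N\theta_1^2\le CN\iota\theta_1^2$.

\paragraph{Case 3: $m\delta^2>\max(12,m/N)$.}
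Here we concentrate much of the nuisance error in rare clusters. We have $Np>1/4$ and $\ell/(3m\delta^2)\le\iota\le1/\delta^2$. Hence $\Lambda=(p\iota)^{-1/2}$ satisfies
\[
4\le\Lambda^2\le\frac{12m}{\ell},\qquad \frac{\theta_1}{\Lambda p}\le\frac{c_2}{\sqrt{Np}}\le\frac1{24}.
\]
Each cluster independently draws $U\in\{-1/8,1/8\}$ with mean $\theta$, $B\sim\text{Bernoulli}(p)$, and a sign $S$ with mean $-24\theta/(\Lambda p)$. Define
\[
\Xi=\frac U\Lambda+\frac{BS}{24},\qquad \Xi'=\frac{U-\theta}{\Lambda},\qquad q=\frac B2+\frac{(1-B)p}{2(1-p)} .
\]
Split the positions into two fixed groups of sizes $m_+,m_-\ge m/3$. In group $\varsigma=\pm1$, set
\[
e_i=U+\varsigma\Xi,\qquad d_i=3\varsigma(\Xi'-\Xi).
\]
These values are admissible. Indeed $q\le1/2$ and $|e_i|\le1/8+1/16+1/24<1/4$. If $B=0$, then $|d_i|=3\theta/\Lambda\le p/8\le q/2$. If $B=1$, then $|d_i|\le p/8+1/8\le q/2$. Since $\E\Xi=\E\Xi'=0$ and $\E q=p$, \eqref{eq:margins} holds.

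Let $u_i=(1-\varsigma\Lambda)/(2m_\varsigma)$ in group $\varsigma$. Then $\one^\top u=1$. As $e_i+d_i/3=U+\varsigma\Xi'$, we have
\[
\sum_iu_i(e_i+d_i/3)=U-\Lambda\Xi'=\theta,\qquad |u|^2\le\frac{3(1+\Lambda^2)}{2m}\le\frac{20}{\ell}.
\]
So \eqref{eq:latent} gives (P1). Finally, $(q,e_i)$ is the same function of $(U,BS)$ under both values of $\theta$. Therefore
\[
H^2\le N\Big\{64\theta_1^2+p\Big(\frac{24\theta_1}{\Lambda p}\Big)^2\Big\}\le640N\iota\theta_1^2,
\]
which is (P2). \qed

\end{document}
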